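# How Sampling Errors Accumulate in Value-Directed Monitoring of POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the multi-stage error estimate of Poupart, Ortiz and Boutilier for particle filtering in POMDPs can be improved. We assume rewards in $[0,1]$, effective horizon $H$, and an exact optimal value function with at most $K$ $\alpha$-vectors. For their filter with $n$ particles, we study the worst-case coefficient of $n^{-1/2}$ in the loss of decision quality, letting $n$ grow while the number of states stays bounded. For large $H$ we determine this coefficient, up to absolute constants, in three regimes. It is $H^2\sqrt{\ln K}$ when $H^{16}\le K\le\exp(H^{1/8})$, so their heuristic of adding errors across stages is tight. It is $H^{3/2}\sqrt K$ when $30\le K\le\sqrt H$. For unobservable POMDPs with $K\ge H$, it is $H^{7/4}\sqrt{\ln K}$.

## 1 Introduction

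Partially observable Markov decision processes (POMDPs) are a standard model of planning under uncertainty. Their solutions are often stored as sets of $\alpha$-vectors, and executing such a solution requires a belief state to be maintained online. Particle filters make this cheaper, at the price of a new sampling error at every stage.

Poupart, Ortiz and Boutilier [10] proposed measuring this error by its effect on the $\alpha$-vectors. Suppose rewards lie in $[0,1]$, the discount factor is $\beta$, and $H=1/(1-\beta)$. With $K$ vectors and $n$ particles, one stage of sampling costs at most about $H\sqrt{\ln K/n}$. Their multi-stage guarantee needs the best vector to be well separated from the others at every stage. Without separation they suggest, as a heuristic, adding the errors of the individual stages, which gives $H^2\sqrt{\ln K/n}$.

This looks pessimistic. Each resampling step is unbiased, so one might expect errors to add like the steps of a random walk, giving $H^{3/2}\sqrt{\ln K/n}$. We show that this expectation is false. For large $H$, the worst-case coefficient of $n^{-1/2}$ in the error is as follows, up to absolute constants.

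| POMDPs | Number of vectors | Coefficient |
|---|---|---|
| All | $30\le K\le\sqrt H$ | $H^{3/2}\sqrt K$ |
| Unobservable | $K\ge H$ | $H^{7/4}\sqrt{\ln K}$ |
| All | $H^{16}\le K\le\exp(H^{1/8})$ | $H^2\sqrt{\ln K}$ |

Thus the heuristic is tight with only polynomially many vectors. With few vectors the random-walk rate does hold, but the sample size then grows linearly in $K$. These are large-sample results: our upper bounds have an $O(n^{-3/4})$ remainder that depends on the number of states, and our examples have large state spaces and rewards that depend on $n$.

Other analyses use different parameters. McAllester and Singh [8] bound the loss by $O(H^3)$ times the per-stage $L_1$ error, and Poupart and Boutilier [9] bound it through the plans an agent might switch to. Lim et al. [7] assume a bounded Rényi divergence, and Tan and Xu [11] assume mixing and bounded observation densities. Du et al. [5] give upper and lower bounds for linear systems in terms of the likelihood of the observations. None of these gives a lower bound in terms of the size of the value function.

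Our examples make the agent overfit its own particles. It repeatedly keeps whichever of several worthless bets looks best, until it prefers their sum to a sure reward. Aggregating lucky guesses in this way is familiar from adaptive data analysis [4, 6]. The difficulty here is that such choices ordinarily create exponentially many $\alpha$-vectors, whereas we need an exact value function that is small on the whole belief simplex.

Section 2 fixes the model. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 discusses what remains open.

## 2 POMDPs and Belief State Monitoring

### 2.1 Value Functions

A POMDP has finite sets of states, actions and observations. Let $M_{a,o}(s,s')$ be the probability of reaching $s'$ and observing $o$ when action $a$ is taken in $s$. The reward is $r_a(s)\in[0,1]$. We write $T(b,a,o)$ for the Bayesian update of belief $b$, which is proportional to $bM_{a,o}$. A POMDP with a single observation is *unobservable*.

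In [10], rewards depend only on the state, and observations only on the new state and the action. Our examples take that form if the last reward and observation are recorded in the state. This preserves the number of vectors and multiplies errors by $\beta$.

We assume that the optimal value function is
$$V(b)=\max_{\alpha\in\aleph}b\cdot\alpha\quad\text{for all beliefs }b,\qquad |\aleph|\le K.$$
Each $\alpha$ is the value vector of a conditional plan with first action $A(\alpha)$, so its entries lie in $[0,H]$. Let $ma(b)$ be a maximizing vector, with ties broken by any fixed rule. Then $A(ma(b))$ is an optimal action at $b$.

The value vector $X$ of any policy, randomized or not, satisfies $b\cdot X\le V(b)$ for all $b$. The minimax theorem, applied to the payoff $\alpha(s)-X(s)$, gives the following.

**Fact 1** *For the value vector $X$ of any policy, there is an $\hat X$ in the convex hull of $\aleph$ with $\hat X\ge X$ in every coordinate.*

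### 2.2 Particle Filtering

We use the filter with evidence integration of [10, Section 3.2]. Let $p^0$ be the initial belief. At stage $t$ the agent does the following:

(a) it draws $n$ independent states from $p^t$, with empirical distribution $\tilde b^t$;

(b) it executes $a^t=A(ma(\tilde b^t))$ and observes $o^{t+1}$;

(c) it sets $p^{t+1}=T(\tilde b^t,a^t,o^{t+1})$.

If the observation is impossible under $\tilde b^t$, any fixed rule may be used in (c). This never happens in our examples.

The *error* is $V(p^0)$ minus the agent's expected discounted reward. Let $E_n(d,K,H)$ be its supremum over all problems with at most $d$ states and $K\ge2$ vectors, and define
$$\Gamma(K,H)=\sup_d\ \limsup_{n\to\infty}\ \sqrt n\,E_n(d,K,H).$$
Define $\Gamma_0(K,H)\le\Gamma(K,H)$ in the same way for unobservable POMDPs. Throughout, $N=\lceil H\rceil$.

Let $R\le H$ be the largest range of a vector in $\aleph$. The leading term of the heuristic estimate [10, Eq. 4] is $2\beta H\varepsilon$, where $\varepsilon=R\sqrt{\ln(K/\delta)/(2n)}$ and $\delta$ is a confidence parameter.

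## 3 Error Bounds for Particle Filtering

In this section, $O(\cdot)$ hides constants that depend only on $d$, $K$ and $H$.

### 3.1 One-Stage Analysis

Let $W(\tilde b)(s)$ be the agent's expected discounted reward when its particle set is $\tilde b$ and the true state is $s$. For $\tilde b$ sampled from $p$, put
$$\bar W(p)=\mathbb E\,W(\tilde b),\qquad \ell(p)=V(p)-p\cdot\bar W(p),\qquad g(p)=\mathbb E[(\tilde b-p)\cdot W(\tilde b)].$$
So $\ell(p)$ is the error from initial belief $p$, and $g(p)$ measures how much the agent overfits one sample.

Let $a=A(ma(\tilde b))$, and let $p'=T(\tilde b,a,o)$ with $o$ drawn from $\Pr(\cdot\mid\tilde b,a)$. We call $p\to p'$ the *simulated chain*. Since $a$ is optimal at $\tilde b$, subtracting the Bellman equations for $V$ and $W$ gives
$$V(\tilde b)-\tilde b\cdot W(\tilde b)=\beta\,\mathbb E[\ell(p')\mid\tilde b].$$
Convexity gives $V(p)\le\mathbb E\,V(\tilde b)$, and hence
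$$\ell(p)\le g(p)+\beta\,\mathbb E\,\ell(p').\tag{1}$$

Write $\langle f,f'\rangle_p=\sum_sp(s)f(s)f'(s)$, and let $\xi=(\tilde b-p)/p$ on the support of $p$. For fixed $f$, the variable $\langle\xi,f\rangle_p=(\tilde b-p)\cdot f$ has mean zero and variance at most $\|f\|_p^2/n$. So for any fixed orthogonal projection $\Pi$,
$$\mathbb E\|\Pi\xi\|_p^2\le\operatorname{rank}(\Pi)/n.\tag{2}$$
In particular $g(p)\le H\sqrt{d/n}$, and (1) shows that $\ell^*=\sup_p\ell(p)$ is $O(n^{-1/2})$.

This crude bound lets us treat $W$ as if it lay in the convex hull of $\aleph$. If $0\le u\le H$, then $\|u\|_p^2\le H\,p\cdot u$, so Cauchy–Schwarz yields:

**Fact 2** *Let a distribution $p$ and functions $\xi,u$ be random, with any dependence among them. If $0\le u\le H$, $\mathbb E[p\cdot u]\le\ell^*$ and $\mathbb E\|\xi\|_p^2=O(1/n)$, then $\mathbb E|\langle\xi,u\rangle_p|=O(n^{-3/4})$.*

Write $W=W(\tilde b)$ and take $u=\hat W-W$. Then $\mathbb E[p\cdot u]\le\ell(p)$. Fact 2 and the maximal form of Hoeffding's inequality give
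$$g(p)\le\mathbb E\max_{\alpha\in\aleph}\langle\xi,\alpha\rangle_p+O(n^{-3/4})\le R\sqrt{\frac{\ln K}{2n}}+O(n^{-3/4}).\tag{3}$$

Next let $\Pi$ project onto the span of $\aleph$, and set $\nu(p)=\mathbb E\|W-\bar W(p)\|_p^2$. We have
$$\langle\xi,W\rangle_p=\langle\Pi\xi,W\rangle_p-\langle\xi-\Pi\xi,u\rangle_p,\qquad \mathbb E\langle\Pi\xi,\bar W(p)\rangle_p=0.$$
By (2), Fact 2 and Cauchy–Schwarz,
$$g(p)\le\sqrt{K\nu(p)/n}+O(n^{-3/4}).\tag{4}$$

### 3.2 Multi-stage Analysis

The variances $\nu$ cannot be large at every stage. We show this by a total variance argument like that of Azar, Munos and Kappen [2].

Let $\mu(p)=\|\bar W(p)\|_p^2$, so that $\nu(p)=\mathbb E[p\cdot W^2]-\mu(p)$, with squares taken coordinatewise. For $r\in[0,1]$ and $y\in[0,H]$ we have $(r+\beta y)^2\le2H+\beta y^2$. Applying this and Jensen's inequality to the Bellman equation for $W$ gives
$$\tilde b\cdot W^2\le2H+\beta\,\mathbb E[\mu(p')\mid\tilde b].$$
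Since $\mathbb E\|\tilde b-p\|_1\le\sqrt{d/n}$, it follows that
$$\nu(p)\le2H+\beta\,\mathbb E\,\mu(p')-\mu(p)+O(n^{-1/2}).$$
Along the simulated chain, this telescopes to
$$\sum_t\beta^t\,\mathbb E\,\nu(p^t)\le2H^2+O(n^{-1/2}).$$

Now iterate (1). Substituting (3) gives the first bound below. Substituting (4) and applying Cauchy–Schwarz with the weights $\beta^t$ gives the second.

**Theorem 3** *The error is at most*
$$\min\left\{HR\sqrt{\frac{\ln K}{2n}},\ H^{3/2}\sqrt{\frac{2K}{n}}\right\}+O(n^{-3/4}).$$
*Hence $\Gamma(K,H)\le\min\{H^2\sqrt{(\ln K)/2},\ H^{3/2}\sqrt{2K}\}$.*

### 3.3 Unobservable Problems

Suppose there is one observation, so that the simulated chain is the actual one. Since $\beta^N\le1/e$, (1) gives
$$\ell(p^0)\le\sum_{t<N}\beta^t\,\mathbb E\,g(p^t)+\ell^*/e.\tag{5}$$

Define $X'_N=\bar W(p^N)$ and $X'_t=r_{a^t}+\beta M_{a^t}X'_{t+1}$, using the actions actually taken. Given the samples through stage $t$, the expectation of $X'_t$ is $W(\tilde b^t)$. Thus $\mathbb E[V(p^t)-p^t\cdot X'_t]\le\ell^*$.

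Define $X_t$ by the same recursion, starting from the vector $X_N\ge X'_N$ supplied by Fact 1. Every realization of $X_t$ is the value vector of a policy, and $X'_t\le X_t\le\hat X_t$. So Fact 2 applies, with $p=p^t$, to both $X_t-X'_t$ and $\hat X_t-X_t$. In particular, the sum in (5) equals $\mathbb E\,D+O(n^{-3/4})$, where
$$D=\sum_{t<N}\beta^t(\tilde b^t-p^t)\cdot X_t.$$

Cut the $N$ stages into at most $L$ consecutive blocks of length at most $L=\lceil\sqrt H\rceil$. Let $\sigma=\sigma(t)$ be the first stage of the block containing $t$. Let each particle remember the state of its ancestor at stage $\sigma$, and write $p^t_+$ and $\tilde b^t_+$ for the resulting distributions on pairs of states. Put
$$\Delta_t(x,s)=\beta^tX_t(s)-\beta^\sigma X_\sigma(x).$$
Then $D=D_1+D_2$, where
$$D_1=\sum_{t<N}(\tilde b^t_+-p^t_+)\cdot\Delta_t,\qquad D_2=\sum_\sigma\beta^\sigma(q^\sigma-p^\sigma)\cdot X_\sigma,$$
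and $q^\sigma$ is the distribution of ancestors at the last stage of the block.

We first bound $D_2$. The distribution $q^\sigma$ arises from $p^\sigma$ by at most $L$ rounds of plain resampling. Hence $\mathbb E\|(q^\sigma-p^\sigma)/p^\sigma\|^2_{p^\sigma}\le Ld/n$, and Fact 2 lets us replace $X_\sigma$ by $\hat X_\sigma$. For fixed $\alpha$, the variable $(q^\sigma-p^\sigma)\cdot\alpha$ is a sum of at most $nL$ martingale differences, each with range at most $H/n$. Maximizing over $\aleph$ and summing over blocks gives
$$\mathbb E\,D_2\le LH\sqrt{\frac{L\ln K}{2n}}+O(n^{-3/4}).\tag{6}$$

For $D_1$, consider a fixed sequence $\pi$ consisting of $N$ actions of the form $A(\alpha)$ and a terminal vector in $\aleph$. There are at most $K^{N+1}$ such sequences. Each defines deterministic functions $X^\pi_t$ and $\Delta^\pi_t$. When the system is run from $p^0$ under $\pi$,
$$Q_t=\sum_{i<t}\beta^ir_{a^i}(s^i)+\beta^tX^\pi_t(s^t)$$
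is a martingale in $[0,H]$. Moreover, $\Delta^\pi_t(s^\sigma,s^t)$ differs from $Q_t-Q_\sigma$ by at most $L$. Orthogonality of martingale increments gives
$$\sum_{t<N}\mathbb E\,\Delta^\pi_t(s^\sigma,s^t)^2\le2L\cdot\frac{H^2}{4}+2NL^2\le9LH^2.\tag{7}$$

Let $I^\pi_t$ indicate that the agent's actions before stage $t$ agree with $\pi$. It is determined before $\tilde b^t$ is drawn. Set
$$D^\pi=\sum_{t<N}I^\pi_t\,(\tilde b^t_+-p^t_+)\cdot\Delta^\pi_t,\qquad v^\pi=\sum_{t<N}I^\pi_t\;p^t_+\cdot(\Delta^\pi_t)^2.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, and conditioning stage by stage, we obtain
$$\mathbb E\exp(\lambda D^\pi-\lambda^2v^\pi/n)\le1\qquad\text{for }0<\lambda\le n/(2H).$$
Therefore $\mathbb E\max_\pi(\lambda D^\pi-\lambda^2v^\pi/n)\le(N+1)\ln K$.

As $D_1$ is affine in $X_N$, we have $D_1\le D^{\pi^*}$ for some $\pi^*$ whose actions are those actually taken. The difference between $p^t_+$ and the true law of $(s^\sigma,s^t)$ under those actions is a sum of at most $N$ resampling errors, each multiplied by stochastic matrices. Its expected $L_1$ norm is thus $O(n^{-1/2})$. So (7) gives $\mathbb E\,v^{\pi^*}\le9LH^2+O(n^{-1/2})$. The best $\lambda$ has order $\sqrt n$, which is admissible for large $n$, and it yields
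$$\mathbb E\,D_1\le6H\sqrt{(N+1)L\ln K/n}+O(1/n).\tag{8}$$

Combine (5), (6) and (8), use $L\le2\sqrt H$ and $N+1\le3H$, and take the supremum over $p^0$.

**Theorem 4** $\Gamma_0(K,H)\le27\,H^{7/4}\sqrt{\ln K}$.

## 4 Problems that Attain the Bounds

From now on, $H$ exceeds a suitable absolute constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We allow rewards of magnitude $O(1)$. Mapping them affinely into $[0,1]$ changes errors by a constant factor.

### 4.1 Stopping Problems

Our examples have *running* states, together with absorbing states that each pay a fixed reward per stage. Let $\mathcal F$ be a finite set of functions on the running states. For each index $j\in\{0,\dots,J\}$ there are two kinds of action:

- $(\mathrm{run},j)$ pays nothing in a running state, and moves among running states according to matrices $M_{j,o}$.
- $(f,j)$, for $f\in\mathcal F$, *stops*. From running state $s$, it pays $f(s)$ now and at every later stage.

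Observations are uniformly random from the moment of stopping. For a nonnegative vector $b$ on the running states, let $\Phi(b)=\max\{0,\max_{f\in\mathcal F}b\cdot f\}$. We will arrange that
$$\sum_o\Phi(bM_{j,o})\le\Phi(b)\qquad\text{for all }b\text{ and }j.\tag{9}$$
With continuation value $H\Phi$, stopping is worth $Hb\cdot f$, while running is worth between $0$ and $\beta H\Phi(b)$. So $H\Phi$, plus a linear term for the absorbing states, solves the Bellman equation.

**Fact 5** *Under (9), $V$ has at most $|\mathcal F|+1$ vectors, and at every belief each index $j$ occurs in some optimal action. At a belief on running states, every optimal action runs if $\max_fb\cdot f<0$, and stops with a maximizing $f$ if $\max_fb\cdot f>0$.*

We now steer the agent's choice of $j$ at little cost in vectors. Let $q_1,\dots,q_J$ be functions of the state with values in $[-1,1]$. Add to the state a uniform sign $\varphi$, drawn independently at every stage. Give actions with $j=0$ an extra reward of $2/n^2$. Replace each action with $j\ge1$ by two copies, with extra rewards $\pm\varphi/n+q_j/n^2$.

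After any exact update, $b\cdot\varphi=0$, so $j=0$ has the largest extra reward. Optimal plans thus use $j=0$ at all later stages, and substitution in the Bellman equation shows that the new value function is
$$V(b)+\max\left\{\frac2{n^2},\ \frac{|b\cdot\varphi|}{n}+\max_{j\ge1}\frac{b\cdot q_j}{n^2}\right\}+\frac{2\beta H}{n^2}.$$
For a particle set, however, $|\tilde b\cdot\varphi|>3/n$ with probability tending to one. The second term of the maximum is then strictly larger.

**Fact 6** *The modified problem has at most $(2J+1)(|\mathcal F|+1)$ vectors. Over any fixed number of stages, with probability tending to one, the agent runs or stops as in Fact 5 and picks an index $j\ge1$ maximizing $\tilde b^t\cdot q_j$. The extra rewards change the value of any policy by $O(H/n)$.*

It therefore suffices to study a *persistent* agent, which always runs with such an index. With probability tending to one, the actual agent behaves in this way until it stops.

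Let $b^t$ be the exact belief given the actions and observations, and let $e^t=\sqrt n(\tilde b^t-p^t)$. In our examples, the transition probabilities do not depend on $n$, and every observation is possible from every state. By induction, $p^t-b^t\to0$ in probability. Given the past, $e^t$ is a normalized sum of $n$ independent, bounded, centered vectors. Applying the central limit theorem conditionally, one stage at a time, gives the following.

**Fact 7** *Fix finitely many stages and an observation sequence. For each stage take finitely many functions $f$, convergent as $n\to\infty$. Suppose that under $b^t$ their limits are uncorrelated, with variances that do not depend on the persistent agent's choices. Then the variables $e^t\cdot f$ converge jointly to independent centered Gaussians with those variances.*

### 4.2 An Unobservable Example

Fix integers $J\ge2$ and $2\le L\le\sqrt N$, and let $\gamma=N^{-1/2}$. A running state consists of an integer counter $c$ and a queue $\theta\in\{-1,0,1\}^{L\times J}$ with $L$ rows. Both are initially zero. The action $(\mathrm{run},j)$ does the following:

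1. It adds $\theta_{1j}$ to $c$, or nothing if $j=0$.
2. It discards row 1 and moves the other rows forward.
3. It fills row $L$ with independent uniform signs if the old counter satisfied $|c|\le2\sqrt N$, and with zeros otherwise.

We keep only reachable states, in which $|c|\le2\sqrt N+L+1\le4\sqrt N$. Let $q_j=\gamma\theta_{1j}$ and $q_0=0$. Define the *balance* $z=\gamma c-B/\sqrt n$, where $B>0$ is chosen below. The stopping payoffs are
$$\mathcal F=\{z\}\cup\{z+w_i\theta_{ij}:i\le L,\ j\le J\},\qquad w_i=\gamma L(1-1/L)^{1-i}\le e.$$

There are $J^L$ ways to choose an entry from each row, but these few payoffs dominate all of them. To verify this, put
$$G(b)=\max\{0,\max_{i,j}w_i\,b\cdot\theta_{ij}\},$$
so that $\Phi(b)=(b\cdot z+G(b))^+$. Running raises $b\cdot z$ by $b\cdot q_j\le G(b)/L$. The new value of $G$ is at most $(1-1/L)G(b)$, because $w_{i-1}=(1-1/L)w_i$ and the new row has mean zero. This proves (9).

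Under the exact belief, every payoff in $\mathcal F$ has mean $-B/\sqrt n$. So stopping at stage $t$ loses $\beta^tHB/\sqrt n$ compared with running forever. We show that the agent nevertheless stops with constant probability.

For any fixed sequence of indices $j\ge1$, the counter is a martingale with $\mathbb E\,c^2\le t$. Each row created before stage $N$ is therefore nonzero with probability at least $3/4$. The functions $\gamma c$ and $\theta_{ij}$ are uncorrelated, since the signs in the queue are independent of everything else. By symmetry, their variances do not depend on the indices, so Fact 7 applies.

For $L\le t<N$, the statistic $\Theta^t_j=\sqrt n\,\tilde b^t\cdot\theta_{1j}$ is the sum of the $L$ sampling errors that its entry collected in the queue. In the limit, these statistics are independent centered Gaussians with variances in $[3L/4,L]$. For the persistent agent,
$$\sqrt n\,\tilde b^N\cdot z+B=\gamma\sum_{t=L}^{N-1}\max_j\Theta^t_j+\sum_{t=1}^Ne^t\cdot\gamma c.\tag{10}$$
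The maximum of $J$ independent standard Gaussians has mean $\Omega(\sqrt{\ln J})$ and variance at most one. So the limit of (10) has variance at most $L+N\le2N$, and its mean is
$$B_1=\Omega\big(\sqrt{NL\ln J}\big).\tag{11}$$

The number $B_1$ does not depend on $B$, so we may take $B=B_1/2$. By Cantelli's inequality, the limit of (10) exceeds $B$ with probability at least $B_1^2/(B_1^2+8N)=\Omega(1)$. When $\tilde b^N\cdot z>0$, the actual agent has stopped by stage $N$. Since $\beta^N=\Omega(1)$, its error is $\Omega(HB_1/\sqrt n)$ for all large $n$. The number of states is bounded independently of $n$.

**Theorem 8** *For $J\ge2$ and $2\le L\le\sqrt N$, if $K\ge(2J+1)(LJ+2)$, then*
$$\Gamma_0(K,H)=\Omega\big(H^{3/2}\sqrt{L\ln J}\big).$$

### 4.3 An Example with Observations

An observation can single out a few particles and magnify their sampling error. We use this to raise the apparent balance by order $\sqrt{\ln K/n}$ at every stage.

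Suppose $H^{16}\le K\le\exp(H^{1/8})$. Let $k=\lfloor\frac12\log_2K\rfloor$, so that $\ln N\le k\le H^{1/8}$. There are $m=kN^2$ observations. We take the previous example with $J=2$ and $L=\lfloor\sqrt N\rfloor$, and add these state variables:

- a clock, which counts from $0$ up to $N$ and then stays there;
- a label $x\in\{1,\dots,m\}$ and a sign $\chi$, both drawn uniformly and independently at every stage;
- a carried amount $\omega$, initially $-B/\sqrt n$, and a pending sign $u$, initially $0$.

Let $(\epsilon_0,\epsilon_1,\epsilon_2)=(0,1,-1)$. While the clock is below $N$, the counter and queue stay zero, and $(\mathrm{run},j)$ acts as follows:

(a) with probability $1/N$, it emits the observation $x$ and sets $(\omega,u)\leftarrow(0,\chi)$;

(b) otherwise, it emits a uniform observation and sets $(\omega,u)\leftarrow\big(\frac N{N-1}(\omega+\epsilon_ju),\,0\big)$.

Once the clock equals $N$, the action emits a uniform observation, sets $(\omega,u)\leftarrow(\omega+\epsilon_ju,0)$, and operates the queue as before.

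The balance is now $z=\omega+\gamma c$, and $q_j=\epsilon_ju+\gamma\theta_{1j}$ for $j=1,2$. In reachable states, $u\ne0$ implies that $\omega$ and the queue are zero. Hence $|q_j|\le1$, and $|\omega|\le4$ for large $n$. The number of reachable states is bounded independently of $n$.

**The value function.** Let $\psi_o$ equal $\chi/N$ when $x=o$ and the clock is below $N$, and zero otherwise. Put
$$Y_o(b)=b\cdot\psi_o,\qquad v(b)=b\cdot z+|b\cdot u|+G(b).$$
For $b'=m\,bM_{j,o}$, the dynamics give
$$b'\cdot z=b\cdot z+b\cdot q_j,\quad b'\cdot u=mY_o(b),\quad G(b')\le(1-1/L)G(b),\quad Y(b')=0.\tag{12}$$
Consequently $v(b')\le v(b)+m|Y_o(b)|$. There are $2^m$ ways to respond to the next observation, and we must dominate them with few bounded payoffs.

Split $Y$ into $k$ blocks $Y^{(i)}$ of length $N^2$. By [1], there is a family $\mathcal H$ of $O(N^4)$ sign vectors of length $N^2$ such that a uniformly chosen member has 4-wise independent, uniform coordinates. For such a member $h$ and any vector $y$, we have $\mathbb E(h\cdot y)^2=\|y\|_2^2$ and $\mathbb E(h\cdot y)^4\le3\|y\|_2^4$. Hölder's inequality then gives $\mathbb E|h\cdot y|\ge\|y\|_2/\sqrt3$, as in [3]. Thus
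$$\kappa(b):=2N\max_{h\in\mathcal H}\sum_{i=1}^k|h\cdot Y^{(i)}|\ \ge\ N\sum_{i=1}^k\|Y^{(i)}\|_2.$$
Writing $a_o=m|Y_o|$, we deduce that
$$\frac1m\sum_oa_o\le\kappa,\qquad\frac1m\sum_oa_o^2\le k\kappa^2.\tag{13}$$

Let $\eta=1/(kN)$ and $\zeta=1/(k\sqrt N)$, so that $k\zeta^2=\eta$. Define
$$\Phi=\eta\,(v+\max_oa_o)^++(\zeta v+\kappa)^++(1-\eta-\zeta)\,v^+.\tag{14}$$
Each term is a maximum of linear functions of $b$, one of which is zero. Let $\mathcal F$ consist of the sums of one such function from each term, excluding the all-zero choice. Then (14) is the function $\Phi$ of Section 4.1.

These payoffs are $O(1)$. Indeed, the linear pieces of $v$ are bounded, $|\eta m\psi_o|\le1$, and the linear pieces of $\kappa$ are bounded by 2. The functions $v$, $\max_oa_o$ and $\kappa$ have $O(\sqrt N)$, $2m$ and $O(2^kN^4)$ pieces respectively. Hence
$$5(|\mathcal F|+1)=O(2^kkN^{15/2}),$$
which is at most $2^kH^8\le K$ for large $H$.

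When $Y=0$, we have $\Phi=v^+$. So by (12), condition (9) follows from
$$\frac1m\sum_o(v+a_o)^+\le\Phi.\tag{15}$$
If $v\ge0$, the left side is at most $v+\kappa\le\Phi$. If $v<0$ and $\kappa=0$, it is zero.

In the remaining case, let $\rho=\min\{1,\zeta|v|/\kappa\}$. By (13), the mean of $(\rho a_o)^2$ is at most $\eta v^2$. So $\rho a_o>|v|$ for at most a fraction $\eta$ of the observations. Therefore
$$\frac1m\sum_o(v+a_o)^+\le\frac1m\sum_o(v+\rho a_o)^++(1-\rho)\kappa\le\eta\,(v+\max_oa_o)^++(\zeta v+\kappa)^+.$$
This proves (15). By Fact 6, the value function has at most $K$ vectors.

**The error.** Under the exact belief, $x$ is uniform and independent of the other variables. The observations are thus independent and uniform whatever the agent does, and they leave the exact belief unaffected. By (12), $b^t\cdot z=-B/\sqrt n$, while $u$, $\psi_o$ and $\theta_{ij}$ have mean zero. Every stop therefore has negative true value.

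If the agent stops when $Y=0$ and $v>0$, all three terms of (14) are active. The chosen payoff then contains $z$ with coefficient one, and stopping at stage $t$ loses $\beta^tHB/\sqrt n$. An earlier stop might lose much less, so we must rule it out.

Fix the observations and follow the persistent agent for $2N$ stages. Fact 7 applies to $\omega$, $u$, $\psi_o$, $\gamma c$ and $\theta_{ij}$: we have $\omega u=0$, and the other pairs are uncorrelated by symmetry of independent signs. For $b=\tilde b^t$, the total mass of $b'$ in (12) tends to one in probability, so normalization has no effect in the limit. In what follows, all linear statistics of $\tilde b^t$ are multiplied by $\sqrt n$ and replaced by their limits.

For $t<N$, the $Y_o$ are independent Gaussians of variance $1/(mN^2)$. For $1\le t\le N$, the statistic for $u$ is
$$U^t=m\,e^{t-1}\cdot\psi_{o^t}+e^t\cdot u.$$
The $U^t$ are independent Gaussians of variance $k+1/N$. The agent always chooses the favorable sign, so for $t\le N$,
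$$v^t=-B+\sum_{i=1}^t|U^i|+\sum_{i=1}^te^i\cdot z.\tag{16}$$

Let $B_2=\mathbb E\sum_{i\le N}|U^i|=\Omega(N\sqrt k)$. Between stages $N$ and $2N$, the queue adds a further gain with variance at most $L$ and, by (11), with mean $B_1=\Omega(N^{3/4})$. We choose
$$B=B_2+B_1/2.$$

The sum $\sum_{i\le N}|U^i|$ has variance $O(kN)$, and the terms $e^i\cdot z$ are independent and centered, with variance $O(1)$. Note that $\sqrt{kN}/B_1\to0$ as $H\to\infty$. So Chebyshev's and Kolmogorov's inequalities show that, with probability tending to one as $H\to\infty$,
$$v^t\le-B_1/4\ \text{ for all }t<N,\qquad v^{2N}>0.$$

For $t<N$, each $mY_o$ has variance $k$, and each linear piece of $\kappa$ has variance 4. Since $k\ge\ln N$, a union bound gives, again with probability tending to one,
$$\max_oa_o=O(k),\qquad\kappa=O(\sqrt k)\qquad\text{at all stages }t<N.$$
As $k\le H^{1/8}$, we have $k\ll B_1$ and $\sqrt k\ll\zeta B_1=\Omega(N^{1/4}/k)$. All three arguments in (14) are therefore negative before stage $N$, and the agent keeps running.

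From stage $N$ on, $Y=0$. Also $v\ne0$ almost surely, because $v$ contains the independent continuous summand $|U^N|$. Hence, for large $H$ and then large $n$, with probability at least $1/2$ the agent stops between stages $N$ and $2N$ with $Y=0$ and $v>0$. Its error is $\Omega(\beta^{2N}HB/\sqrt n)=\Omega(H^2\sqrt{k/n})$.

**Theorem 9** *If $H^{16}\le K\le\exp(H^{1/8})$, then $\Gamma(K,H)=\Omega(H^2\sqrt{\ln K})$.*

We can now collect the results. In Theorem 8, take $J=2$ and $L=\lfloor K/10\rfloor-1$ when $30\le K\le\sqrt H$. Take $J=\lfloor K^{1/5}\rfloor$ and $L=\lfloor\sqrt N\rfloor$ when $K\ge H$. Theorems 3 and 4 supply the matching upper bounds.

**Corollary 10** *For all sufficiently large $H$, the following hold with absolute implied constants:*

*(a) if $30\le K\le\sqrt H$, then $\Gamma(K,H)$ and $\Gamma_0(K,H)$ are both $\Theta(H^{3/2}\sqrt K)$;*

*(b) if $K\ge H$, then $\Gamma_0(K,H)=\Theta(H^{7/4}\sqrt{\ln K})$;*

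*(c) if $H^{16}\le K\le\exp(H^{1/8})$, then $\Gamma(K,H)=\Theta(H^2\sqrt{\ln K})$.*

## 5 Concluding Remarks

For large samples, the stage-by-stage sum proposed in [10] is a valid bound on error. It cannot be improved by more than a constant factor for bounded rewards, even when the value function has polynomial size. Local unbiasedness does not make errors cancel, because the agent's actions can align their signs. The lower bounds hold for every tie-breaking rule, but they concern this particular filter. An agent that records the optimal conditional plans and follows them has no sampling error after its first choice.

Two questions remain. We have not determined $\Gamma$ for $\sqrt H<K<H^{16}$, where the dependence on the horizon passes from $H^{7/4}$ to $H^2$, and we have not tried to optimize the exponent 16. It would also be useful to know how large $n$ must be before the leading term dominates, since our arguments give no sharp answer.
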